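\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert #1\rVert_{2}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Coherence-Adaptive Private Principal Component Analysis\\ by Repeating the Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private Principal Component Analysis (PCA) asks for the top-$k$ right singular subspace of a matrix $A\in\R^{n\times d}$ whose rows must be protected. Le, Nguyen, Ene and Nguyen recently proved that, under row-level $(\epsilon,\delta)$-differential privacy, the error can be made to scale with the coherence of $A$, even when the coherence is unknown. We give a short proof of their theorem using a different algorithm, which applies the Gaussian mechanism $O(\log n)$ times to a rescaled copy of $A^\top A$. The utility analysis consists of one elementary perturbation lemma and one deterministic induction. It also strengthens the theorem: two of the three eigengap requirements and both additive error terms disappear, and only the top $k$ left singular vectors need to be incoherent.
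\end{abstract}

\section{Introduction}

Let $A=U\Sigma V^\top\in\R^{n\times d}$ be a data matrix in which each person contributes one row of Euclidean length at most $1$. Rank-$k$ PCA summarizes $A$ by the span of $V_k$, the first $k$ columns of $V$. The classical way to do this privately is the Analyze Gauss algorithm of \citet{DTTZ14}, which perturbs $A^\top A$ by a Gaussian matrix and returns the leading eigenvectors. The sine of the largest principal angle between its output and $V_k$ is $\wt O(\sqrt d/(\epsilon\Delta_k))$, where $\Delta_k=\sigma_k^2-\sigma_{k+1}^2$.

One expects to do better when no single row has much influence on $V_k$, for instance when the coherence $\|U\|_\infty=\max_{i,j}|U_{ij}|$ is small. \citet{NEN26} confirmed this for $k=1$, and \citet{LNEN26} did so for every $k$. The latter work analyzes a clipped and preconditioned power method. Its proof combines a row-by-row concentration argument for the starting point, a potential function that rules out clipping, a martingale bound on the accumulated noise, and a private search over two hyperparameters. We know of no other proof of their theorem.

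Here we prove the theorem without any of these four components. We run Analyze Gauss repeatedly, each time stretching the data further along the current estimate of the subspace, and we stop when too many stretched rows become long. This kind of recursive preconditioning was developed for Gaussian covariance estimation by \citet{KLSU19} and \citet{BDKU20}. Our contribution is a preconditioner for which it adapts to the coherence of a fixed matrix, together with the analysis.

\subsection{Our contributions}

For $X\in\R^{d\times k}$ with orthonormal columns, write $\err(X)=\norm{(I-XX^\top)V_k}$. Our bound is expressed through the number $\rho\ge0$ given by
\begin{equation}\label{eq:rho}
\rho^2:=\sigma_k^2\,\max_{i\in[n]}\sum_{j=1}^k\frac{\sigma_k^2}{\sigma_j^2}\,U_{ij}^2\ \le\ k\sigma_k^2\|U\|_\infty^2 .
\end{equation}

\begin{thm}\label{thm:main}
Let $\epsilon,\delta,\beta\in(0,1)$. Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-differentially private on matrices with rows of length at most $1$. Let $\nu=\wt O(\sqrt d/\epsilon)$ be the parameter set in the algorithm. If $\Delta_k\ge48\nu$, then with probability at least $1-\beta$ the output $\widehat X$ satisfies
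\[
\err(\widehat X)^2\le\left(\frac{14\,\nu\rho}{\Delta_k}\right)^2=\wt O\left(\frac{d\rho^2}{\epsilon^2\Delta_k^2}\right).
\]
The algorithm receives only $A,k,\epsilon,\delta,\beta$ and runs in time $O((nd^2+d^3)\log n)$.
\end{thm}

Substituting \eqref{eq:rho} gives the main theorem of \citet{LNEN26}, which has a stronger hypothesis and a weaker conclusion.

\begin{cor}[{\citealp[Theorem 1]{LNEN26}}]\label{cor:main}
In the same setting, there is an $(\epsilon,\delta)$-differentially private algorithm that is not given $\|U\|_\infty$, $\Delta_k$ or $\sigma_{k+1}^2/\sigma_k^2$ and has the following guarantee. If
\[
\Delta_k\ge\wt\Omega\left(\frac{\sqrt d}{\epsilon}+\Big(\frac{\sigma_k\sqrt k}{\epsilon}\Big)^{2/3}+\Big(\frac{k\sigma_k^2\|U\|_\infty}{\epsilon}\Big)^{2/3}\right),
\]
then with probability at least $1-\beta$,
\[
\err(\widehat X)^2\le\Big(\frac{\beta\delta\epsilon}{n}\Big)^2+\wt O\left(\frac{dk\sigma_k^2\|U\|_\infty^2+1}{\epsilon^2\Delta_k^2}\right).
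\]
\end{cor}

\begin{table}[t]
\centering\small
\caption{Rank-$k$ guarantees under row-level privacy. We always have $\rho^2\le\min\{1,k\sigma_k^2\|U\|_\infty^2\}$.}\label{tab:results}
\medskip
\begin{tabular}{lll}
\toprule
Algorithm & $\err^2$, up to logarithms & Required $\Delta_k$, up to logarithms\\
\midrule
\citet{DTTZ14} & $d/(\epsilon\Delta_k)^2$ & $\sqrt d/\epsilon$\\[3pt]
\citet{LNEN26} & $(dk\sigma_k^2\|U\|_\infty^2+1)/(\epsilon\Delta_k)^2$ & $\sqrt d/\epsilon+(\sigma_k\sqrt k/\epsilon)^{2/3}+(k\sigma_k^2\|U\|_\infty/\epsilon)^{2/3}$\\[3pt]
Theorem~\ref{thm:main} & $d\rho^2/(\epsilon\Delta_k)^2$ & $\sqrt d/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with prior works}

\textbf{Comparison for general $k$.} Table~\ref{tab:results} lists the known bounds. Up to logarithms, Theorem~\ref{thm:main} needs only the gap that Analyze Gauss needs, and its error is at most the smaller of the two earlier bounds. Also, $\rho$ ignores all but the first $k$ columns of $U$. For example, one nonzero row orthogonal to all the others produces a left singular vector with an entry equal to $1$, but it contributes nothing to $\rho$ once $\sigma_k>1$. As in Corollary~\ref{cor:main}, we do not compare logarithmic factors; our $\nu$ contains a factor $\sqrt{\log n}$ from composition. \citet{LNEN26} also prove a lower bound, which is a separate result that we do not revisit.

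\textbf{Comparison for $k=1$.} In this case $\rho=\sigma_1\max_i|U_{i1}|$, so we use the same notion of coherence as \citet{NEN26}. Their error bound has a term that grows as $\Delta_1^{-3}$, and ours does not. Their result can, however, apply to gaps below $\sqrt d/\epsilon$, and it can be sharper when $d\sigma_1^2\gg n$. Neither result contains the other.

\subsection{Our approach and techniques}

\textbf{Stretching.} Suppose first that $\sigma_1=\dots=\sigma_k$, and let $P=V_kV_k^\top$. Then $\rho=\max_i\norm{Pa_i}$, where $a_i^\top$ is the $i$th row of $A$. Assume that we have already released a projector $\wt P$ with $\norm{\wt P-P}\le r$ for some $r\ge\rho$, and put $S=I+\wt P/r$. The triangle inequality gives
\[
\norm{Sa_i}\le3\qquad\text{and}\qquad\norm{S^{-1}P}\le2r .
\]
By the first bound, we can release $SA^\top AS+W$ with Gaussian noise $W$ of the usual size $\nu\approx\sqrt d/\epsilon$. Undoing the stretch leaves $A^\top A+S^{-1}WS^{-1}$. By the second bound, the new noise has size only $2\nu r$ on the range of $P$, so it moves the top eigenspace by $O(\nu r/\Delta_k)$. When $\Delta_k$ is a large constant times $\nu$, this is at most $r/2$, and we can repeat.

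\textbf{Unequal singular values.} In general $\norm{Pa_i}$ can scale with $\sigma_1$ rather than $\sigma_k$. \citet{LNEN26} identified this obstacle and overcame it by rescaling the leading directions. We borrow that idea in a different form, replacing $P$ by
\[
F=\sum_{j\le k}\frac{\sigma_k^2}{\sigma_j^2}\,v_jv_j^\top ,
\]
for which $\max_i\norm{Fa_i}=\rho$. Directions with large singular values are stretched less and so receive more noise, but they also tolerate more. Lemma~\ref{lem:perturb} makes this precise: a small perturbation $N$ of $A^\top A$ moves both $P$ and $F$ by $O(\norm{NF}/\Delta_k)$.

\textbf{Stopping.} We do not know $\rho$. Following the filtering idea of \citet{NEN26}, we discard the rows that are too long and count them privately. We halt when the count is large. No row is discarded while $r\ge\rho$, so we do not halt too early. A discarded row adds at most $\rho$ to $\norm{NF}$, so continuing past that point does no harm.

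\textbf{Why the analysis is short.} The power method of \citet{LNEN26} clips at its final, small radius from the first iteration, when the subspace is still inaccurate. One must then prove that the error of every iterate is nearly orthogonal to every row. Our radius shrinks together with the error, so the direction of the error is irrelevant. In addition, the radius halves in every round whatever the ratio $\sigma_{k+1}/\sigma_k$ is. Noise therefore does not accumulate, and there is no iteration count to tune.

\section{Preliminaries}

\textbf{Notation.} Throughout, $1\le k<d\le n$ (the case $k=d$ is trivial), and the rows $a_i^\top$ of $A$ satisfy $\norm{a_i}\le1$. In the thin singular value decomposition $A=U\Sigma V^\top$, the singular values are $\sigma_1\ge\dots\ge\sigma_d$ and the columns of $V$ are $v_1,\dots,v_d$. For matrices, $\norm\cdot$ is the spectral norm and $\sym(G)=(G+G^\top)/2$. The symbols $\wt O$ and $\wt\Omega$ hide polylogarithmic factors in $n,d,1/\epsilon,1/\delta,1/\beta$.

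\textbf{Weighted projectors.} Let $H\in\R^{d\times d}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $x_1,\dots,x_d$ chosen by a fixed rule. Define
\[
X(H)=[x_1\ \cdots\ x_k],\qquad P(H)=\sum_{j\le k}x_jx_j^\top,\qquad F(H)=\sum_{j\le k}\frac{\lambda_k}{\lambda_j}\,x_jx_j^\top,
\]
except that $F(H)=0$ if $\lambda_k\le0$. Thus $F(H)$ is always positive semidefinite. If $\lambda_k>0$, the matrices $H$, $P(H)$ and $F(H)$ commute, and
\begin{equation}\label{eq:F}
\norm{F(H)}=1,\qquad P(H)F(H)=F(H),\qquad HF(H)=\lambda_kP(H).
\end{equation}
We write $M=A^\top A$, $P=P(M)$ and $F=F(M)$. The utility analysis assumes $\Delta_k>0$, and then $P=V_kV_k^\top$. Since $\langle a_i,v_j\rangle=\sigma_jU_{ij}$, definition \eqref{eq:rho} says that
\begin{equation}\label{eq:rhoF}
\rho=\max_i\norm{Fa_i}\le1 .
\end{equation}

\textbf{Differential privacy.} Two inputs are neighbors if one arises from the other by replacing a single row. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ for all neighbors $A,A'$ and all events $\mathcal O$. The sensitivity of a vector-valued query is the largest Euclidean distance between its values on two neighbors.

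\section{Our Algorithm}

\begin{algorithm}[ht]
\caption{Repeated Gaussian mechanism with stretching}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A\in\R^{n\times d}$, rank $k$, privacy parameters $\epsilon,\delta$, failure probability $\beta$
\STATE Let $T=\lceil\log_2(2n)\rceil$, \ $s=64\sqrt{T\log(2/\delta)}/\epsilon$, \ $\nu=s\big(2\sqrt d+\sqrt{2\log(3T/\beta)}\big)$, \ $M_0=0$
\FOR{$t=0,\dots,T-1$}
\STATE Let $S_t=I+F(M_t)/r_t$, where $r_t=2^{-t}$, and let $D_t=\{i:\norm{S_ta_i}>4\}$
\STATE Let $c_t=|D_t|+z_t$, where $z_t\sim\N(0,s^2)$
\STATE Let $Y_t=\sum_{i\notin D_t}(S_ta_i)(S_ta_i)^\top+G_t$, where $G_t\sim\N(0,s^2)^{d\times d}$
\STATE \textbf{if} $c_t>\nu$ \textbf{then} halt and \textbf{return} $X(M_t)$
\STATE Let $M_{t+1}=S_t^{-1}\sym(Y_t)\,S_t^{-1}$
\ENDFOR
\STATE \textbf{return} $X(M_T)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the entire procedure. It is well defined on every input because $S_t\succeq I$. Since $S_0=I$, the first round is ordinary Analyze Gauss. We outline the analysis here and give it in full in Appendix~\ref{sec:analysis}.

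\textbf{Privacy analysis.} Every retained row has length at most $4$ after stretching. Each round is therefore a Gaussian mechanism of constant sensitivity, and we compose $T$ of them.

\textbf{Utility analysis.} Randomness enters only through the bounds $|z_t|\le\nu$ and $\norm{G_t}\le\nu$. Given these, we show by induction that $\norm{F(M_t)-F}\le r_t+\rho$ and that $X(M_t)$ has error $O(\nu(r_t+\rho)/\Delta_k)$ for $t\ge1$. The same invariant prevents the algorithm from halting while $r_t\ge\rho$.

\section{Related work}

\textbf{Coherence in private PCA.} \citet{HR13} showed that low coherence helps in privately computing singular vectors, and \citet{HP14} analyzed the block power method from this viewpoint. \citet{DN25} obtained bounds that involve the coherence of the leading singular vectors alone. These works protect a single entry, or a row change of bounded $\ell_1$ norm, which is weaker than the protection considered here.

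\textbf{Private preconditioning.} The loop that rescales the data, truncates it, perturbs its second moment and rescales again is due to \citet{KLSU19}. Our rounds are closest in form to those of CoinPress \citep{BDKU20}. Those algorithms aim to make Gaussian samples isotropic, so they shrink the directions of high variance relative to the rest. Ours enlarges the leading directions relative to the rest, and low coherence is what makes this affordable.

\textbf{Matrix perturbation.} Lemma~\ref{lem:perturb} adapts two classical arguments. Its first half is the $\sin\Theta$ argument of \citet{DK70}, with the weight $F$ kept next to the perturbation. Its second half uses the three-term decomposition of a difference of pseudoinverses due to \citet{Wedin73}; up to a scalar, $F$ is the pseudoinverse of the rank-$k$ truncation of $M$. We prove both halves directly.

\textbf{Statistical private PCA.} When the data are i.i.d., the noise can be adapted to the distribution; see \citet{LKJO22} for $k=1$ and \citet{DS26} for general $k$. The accuracy guarantees of these works do not cover arbitrary fixed matrices.

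\section{AI use statement}

The algorithm, proofs and text of this paper were produced by an AI model, Claude, working from the paper of \citet{LNEN26} and the literature credited above. The proofs have not been refereed or formally verified.

\begin{thebibliography}{99}
\bibitem[Biswas et~al.(2020)]{BDKU20}
S.~Biswas, Y.~Dong, G.~Kamath, and J.~Ullman. CoinPress: Practical private mean and covariance estimation. In \emph{NeurIPS}, 2020. arXiv:2006.06618.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016. arXiv:1605.02065.

\bibitem[Davidson and Szarek(2001)]{DS01}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem[Davis and Kahan(1970)]{DK70}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation.~III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

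\bibitem[d'Orsi and Novikov(2025)]{DN25}
T.~d'Orsi and G.~Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.

\bibitem[D\"ungler and Sanyal(2026)]{DS26}
J.~D\"ungler and A.~Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.

\bibitem[Dwork et~al.(2014)]{DTTZ14}
C.~Dwork, K.~Talwar, A.~Thakurta, and L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. In \emph{STOC}, 2014.

\bibitem[Hardt and Price(2014)]{HP14}
M.~Hardt and E.~Price. The noisy power method: A meta algorithm with applications. In \emph{NIPS}, 2014. arXiv:1311.2495.

\bibitem[Hardt and Roth(2013)]{HR13}
M.~Hardt and A.~Roth. Beyond worst-case analysis in private singular vector computation. In \emph{STOC}, 2013. arXiv:1211.0975.

\bibitem[Kamath et~al.(2019)]{KLSU19}
G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019. arXiv:1805.00216.

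\bibitem[Le et~al.(2026)]{LNEN26}
D.~V. Le, T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691, 2026.

\bibitem[Liu et~al.(2022)]{LKJO22}
X.~Liu, W.~Kong, P.~Jain, and S.~Oh. DP-PCA: Statistically optimal and differentially private PCA. In \emph{NeurIPS}, 2022.

\bibitem[Nguyen et~al.(2026)]{NEN26}
T.~D. Nguyen, A.~Ene, and H.~L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454, 2026.

\bibitem[Wedin(1973)]{Wedin73}
P.-\AA. Wedin. Perturbation theory for pseudo-inverses. \emph{BIT}, 13:217--232, 1973.
\end{thebibliography}

\appendix

\section{Main Tools}

The proof relies on three standard facts.

\begin{thm}[{Composition of Gaussian mechanisms, \citealp[Propositions 1.3 and 1.6, Lemma 2.3]{BS16}}]\label{thm:gauss}
Suppose an algorithm accesses its input only through at most $T$ adaptively chosen queries of sensitivity at most $L$, each answered with independent $\N(0,s^2)$ noise in every coordinate. Let $\eta=TL^2/(2s^2)$. Then the algorithm is $\big(\eta+2\sqrt{\eta\log(1/\delta)},\delta\big)$-DP for every $\delta\in(0,1)$.
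\end{thm}

\begin{thm}[{\citealp[Theorem II.13]{DS01}}]\label{thm:norm}
If $G\sim\N(0,s^2)^{d\times d}$ and $x\ge0$, then $\Pr\big[\norm G>s(2\sqrt d+x)\big]\le e^{-x^2/2}$.
\end{thm}

\begin{thm}[Weyl's inequality]\label{thm:weyl}
For symmetric $H$ and $N$ and every $j$, the $j$th largest eigenvalues of $H$ and $H+N$ differ by at most $\norm N$.
\end{thm}

\section{Algorithm Analysis}\label{sec:analysis}

The three subsections below prove the three assertions of Theorem~\ref{thm:main}.

\subsection{Privacy Analysis}

\begin{lem}\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{lem}

\begin{proof}
The algorithm uses $A$ only through the pairs $(c_t,Y_t)\in\R^{1+d^2}$, and $S_t$ is a function of the earlier pairs. Fix $S_t$. Before noise is added, $(c_t,Y_t)$ is a sum with one term for each row $a$. The term is $(1,0)$ if $\norm{S_ta}>4$, and $(0,(S_ta)(S_ta)^\top)$ otherwise. In both cases its Euclidean norm is at most $16$, so the sensitivity is at most $32$. Theorem~\ref{thm:gauss} applies with $\eta=32^2T/(2s^2)=\epsilon^2/(8\log(2/\delta))$, and
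\[
\eta+2\sqrt{\eta\log(1/\delta)}\le\frac{\epsilon}{8\log2}+\frac{\epsilon}{\sqrt2}<\epsilon .\qedhere
\]
\end{proof}

\subsection{Utility Analysis}

We first show that the effect of a perturbation $N$ of $M$ is governed by $\norm{NF}$.

\begin{lem}\label{lem:perturb}
Let $\wt M=M+N$, where $N$ is symmetric and $\norm N\le\Delta_k/2$. With $\xi=\norm{NF}/\Delta_k$,
\[
\err(X(\wt M))\le2\xi\qquad\text{and}\qquad\norm{F(\wt M)-F}\le12\xi .
\]
\end{lem}

\begin{proof}
Write $\wt P=P(\wt M)$, $\wt F=F(\wt M)$, $Q=I-P$ and $\wt Q=I-\wt P$, and let $\theta=\norm{\wt QP}=\err(X(\wt M))$. We also have $\norm{\wt PQ}=\theta$. Indeed, for the square matrix $C=V_k^\top X(\wt M)$,
\[
\norm{\wt QP}^2=\norm{I-CC^\top}=\norm{I-C^\top C}=\norm{\wt PQ}^2 .
\]
Let $\lambda=\sigma_k^2\ge\Delta_k$. By Weyl's inequality, the $k$th eigenvalue of $\wt M$ equals $\alpha\lambda$ for some $\alpha\in[\frac12,\frac32]$, so \eqref{eq:F} applies to $\wt M$ as well as to $M$. The later eigenvalues of $\wt M$ lie in $[-\Delta_k/2,\ \lambda-\Delta_k/2]$, so $\norm{\wt M\wt Q}\le\lambda-\Delta_k/2$.

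For the first claim, we use $MF=\lambda P$, $F=PF$ and the fact that $\wt Q$ commutes with $\wt M$:
\[
\lambda\wt QP=\wt Q(\wt M-N)F=(\wt M\wt Q)(\wt QP)F-\wt QNF .
\]
Taking norms gives $\lambda\theta\le(\lambda-\Delta_k/2)\theta+\Delta_k\xi$, that is, $\theta\le2\xi$.

For the second claim, \eqref{eq:F} gives $\wt FNF=\wt F\wt MF-\wt FMF=\alpha\lambda\wt PF-\lambda\wt FP$. Substituting $\wt P=I-\wt Q$ and $P=I-Q$, we get
\[
\alpha F-\wt F=\lambda^{-1}\wt FNF+\alpha\wt QF-\wt FQ .
\]
Since $F=PF$ and $\wt F=\wt F\wt P$, the three terms on the right have norms at most $\xi$, $\frac32\theta$ and $\theta$. Hence $\norm{\alpha F-\wt F}\le6\xi$. Both $F$ and $\wt F$ have norm $1$, so this forces $|\alpha-1|\le6\xi$, and therefore $\norm{F-\wt F}\le12\xi$.
\end{proof}

Let $\G$ be the event that $\norm{G_t}\le\nu$ and $|z_t|\le\nu$ for all $0\le t<T$, where we regard all the noise as drawn in advance. By Theorem~\ref{thm:norm}, $\Pr[\norm{G_t}>\nu]\le\beta/(3T)$. Also $\Pr[|z_t|>\nu]\le2e^{-\nu^2/(2s^2)}\le2\beta/(3T)$. Thus $\Pr[\G]\ge1-\beta$, and the rest of the argument is deterministic. Write $F_t=F(M_t)$ and $r_t=2^{-t}$ for $0\le t\le T$. Our invariant is
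\begin{equation}\label{eq:inv}
\norm{F_t-F}\le r_t+\rho .
\end{equation}

\begin{lem}\label{lem:round}
Suppose that $\G$ holds, that $\Delta_k\ge48\nu$, and that the algorithm enters round $t$ with \eqref{eq:inv} satisfied.
\begin{enumerate}
\item[(a)] If $r_t\ge\rho$, the algorithm does not halt in round $t$.
\item[(b)] If it does not halt in round $t$, then \eqref{eq:inv} holds for $t+1$, and $\err(X(M_{t+1}))\le2\nu(4r_{t+1}+3\rho)/\Delta_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:rhoF} and \eqref{eq:inv}, every row satisfies
\[
\norm{S_ta_i}\le1+\frac{\norm{Fa_i}+\norm{F_t-F}}{r_t}\le2+\frac{2\rho}{r_t}\le4 .
\]
So $D_t$ is empty and $c_t=z_t\le\nu$.

(b) Since the algorithm does not halt, $|D_t|=c_t-z_t\le2\nu$. We have $M_{t+1}=M+N$, where
\[
N=S_t^{-1}\sym(G_t)\,S_t^{-1}-\sum_{i\in D_t}a_ia_i^\top .
\]
As $\norm{S_t^{-1}}\le1$, this gives $\norm N\le3\nu\le\Delta_k/2$. The symmetric matrix $S_t^{-1}F_t$ has eigenvalues $f/(1+f/r_t)\in[0,r_t]$, where $f\ge0$ ranges over the eigenvalues of $F_t$. By \eqref{eq:inv},
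\[
\norm{S_t^{-1}F}\le\norm{S_t^{-1}F_t}+\norm{F-F_t}\le2r_t+\rho .
\]
By \eqref{eq:rhoF}, $\norm{a_ia_i^\top F}\le\rho$ for every $i$. Consequently
\[
\norm{NF}\le\nu(2r_t+\rho)+2\nu\rho=\nu(4r_{t+1}+3\rho).
\]
Lemma~\ref{lem:perturb} now yields the stated error bound, as well as
\[
\norm{F_{t+1}-F}\le\frac{12\nu}{\Delta_k}(4r_{t+1}+3\rho)\le r_{t+1}+\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the error bound in Theorem~\ref{thm:main}]
Assume $\G$, and let the output be $\widehat X=X(M_\tau)$. The invariant \eqref{eq:inv} holds for $t=0$, because $F_0=0$ and $\norm F=1=r_0$. By Lemma~\ref{lem:round}(b), it holds for all $t\le\tau$. Since $r_0=1\ge\rho$, part (a) shows that $\tau\ge1$.

We claim that $r_\tau\le\rho$. If $\tau<T$, the algorithm halted in round $\tau$, and the claim follows from part (a). Suppose $\tau=T$. The $k$th column of $U$ is a unit vector, so \eqref{eq:rho} gives $\rho^2\ge\sigma_k^2/n$. Moreover $\sigma_k^2\ge\Delta_k\ge48\nu\ge1$. Thus $\rho\ge1/\sqrt n\ge r_T$.

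Applying part (b) to round $\tau-1$, we conclude that
\[
\err(\widehat X)\le\frac{2\nu(4r_\tau+3\rho)}{\Delta_k}\le\frac{14\,\nu\rho}{\Delta_k}.\qedhere
\]
\end{proof}

\subsection{Overall runtime}

In each round, stretching the rows and summing their outer products takes $O(nd^2)$ arithmetic operations. The remaining work is one eigendecomposition, one inversion and a constant number of products of $d\times d$ matrices, each charged $O(d^3)$ as usual. There are at most $T=O(\log n)$ rounds, for a total of $O((nd^2+d^3)\log n)$. This completes the proof of Theorem~\ref{thm:main}, and hence of Corollary~\ref{cor:main}.

\end{document}
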